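# Adaptive KL-UCB for Bandits with Unknown Memory: Optimal Constants and the Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rested Multi-armed Bandit (MAB) problems whose rewards are Markov with an unknown memory length, or hidden Markov with an unknown number of states. Each hierarchy of models begins with the i.i.d. model. The benchmark is an oracle that is told the smallest model containing all the arms. For each hierarchy, we give a single index policy that attains the oracle's optimal logarithmic regret constant on almost every instance of every model. On some instances that mix arms of different orders, this is impossible. We identify a number $\Gamma$ such that the policy matches the oracle when $\Gamma>1$, whereas every policy that explores no more than the oracle has regret at least $n^{1-\Gamma-o(1)}$ when $\Gamma<1$. The same policy attains this exponent on all such instances simultaneously, for arbitrary irreducible Markov arms and for hidden Markov arms with nonzero parameters. In particular, no policy can be Lai–Robbins optimal on Bernoulli arms and have logarithmic regret on all two-state Markov arms.

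## I. Introduction

In a rested MAB problem, each arm carries a reward process that advances only when the arm is played. The amount of exploration required depends on how much temporal dependence the player allows for. A run of poor rewards is strong evidence against an i.i.d. arm, but weaker evidence against an arm that may be stuck in a bad state. A model that is too large therefore wastes plays, and one that is too small risks discarding the best arm.

Roy, Shakkottai and Srikant [1] asked whether the model can be learned at no cost. They proposed a total variation test to choose between an i.i.d. index and a two-state Markov index. They left open the problem of matching bounds for Markov arms, and pointed to hidden Markov arms with an unknown number of states as the model one would ideally treat. We answer the adaptation question in that generality, with two main results.

1. **Optimal Constants at Every Order:** Pooled-Level KL-UCB (PL-KL-UCB) is given no bound on the order or the mixing time. Whenever all arms have the same order, it attains the optimal regret constant for that order (Corollary 1).

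2. **Exact Price of Adaptation:** For arms of different orders, we determine when adaptation forces polynomial regret, and with which exponent. PL-KL-UCB attains the smallest exponent on all these instances at once (Theorems 1 and 2).

**Related Work:** For i.i.d. rewards, the optimal constant is due to [2], [3], and KL-UCB [4] attains it. One-parameter families of rested Markov chains are treated in [5], [6], and order-optimal bounds without a parameterization appear in [7]. Instance-dependent bounds for controlled chains are developed in [8], [9]. In these works, the model is fixed in advance. The policy of [10] is efficient without being told the parametric family of its i.i.d. arms. Polynomial costs of adaptation are also known for the minimax regret of continuum-armed bandits [11].

Hira et al. [12] allow unobserved state spaces of unknown size. They show that rarely switching policies which are consistent on that whole class have regret $\omega(\log n)$, and they recover $O(\log n)$ from a known bound on the bias functions.

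The closest work to our lower bound is by Fan and Glynn [13]. They bound the regret tails of optimized policies by infima of ratios of divergences. They also show that i.i.d. KL-UCB can have polynomial regret on Markov rewards, and that inflating its exploration gives some protection. Our change of measure and the ratio in (3) follow their idea.

**Our Contributions:** Our lower bound on expected regret covers policies that test for dependence in any manner, and we construct a policy that meets it. The main design step is to pool the tests, so that dependence detected in *any* arm enlarges the model used for *every* arm. The goal resembles twice-universal coding [14]. We borrow the total variation test from [1], normalized maximum likelihood from [15], and the subadditive treatment of hidden Markov likelihoods from [16].

## II. Problem Formulation & Preliminaries

Rewards lie in a known finite set $\mathcal X\subset[0,1]$ containing $0$ and $1$. A *law* $P$ is a stationary probability measure on $\mathcal X^{\mathbb N}$. We write $P(w)$ for the probability of a word $w$ and $\mu(P)$ for the mean reward. Laws form a compact metrizable space under convergence of all word probabilities.

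A *source* with $d$ states is a family $\theta=(\theta_y)_{y\in\mathcal X}$ of nonnegative $d\times d$ matrices whose sum $\Phi$ is stochastic. Put $\theta_w=\theta_{w_1}\cdots\theta_{w_s}$. If $\Phi$ is irreducible with stationary vector $\pi$, the source generates the ergodic law $Q(w)=\pi\theta_w\mathbf 1$. Let $\mathcal F_d$ be the set of laws generated in this way with at most $d$ states. With $\|\cdot\|$ denoting the maximum row sum,
$$\pi_{\min}\|\theta_w\|\le Q(w)\le\|\theta_w\|\le 1.\tag{1}$$

An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ such laws. The arms have independent reward streams, and the $s$-th play of an arm reveals the $s$-th term of its stream. Let $\mu_i=\mu(P_i)$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $T_i(n)$ count the plays of arm $i$ up to time $n$. The regret $R_n$ is $n\mu^*$ minus the expected total reward. The Poisson equation and optional stopping give the usual decomposition (cf. [5])
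$$R_n=\sum_i\Delta_i\,\mathbb E[T_i(n)]+O(1).\tag{2}$$

Let $h(P)$ be the entropy rate, which is upper semicontinuous. For any source $\theta$, put
$$h(P,\theta)=\sup_m\tfrac1m\,\mathbb E_P\big[-\log\|\theta_{X_1\cdots X_m}\|\big].$$
The supremum is a limit, by superadditivity. If $\theta$ generates $Q$, then by (1) this limit depends only on $P$ and $Q$, and we write it as $h(P,Q)$. The Kullback–Leibler rate is $D(P\|Q)=h(P,Q)-h(P)\ge0$.

We fix one of two hierarchies $\mathcal M_0\subset\mathcal M_1\subset\cdots$, possibly truncated at a finite level. In both, $\mathcal M_0$ is the set of i.i.d. laws and $\mathcal M_k\subset\mathcal F_{d_k}$.

- *Markov:* $\mathcal M_k$ consists of the ergodic Markov laws with memory $k$, and $d_k=|\mathcal X|^k$.
- *Hidden Markov:* $\mathcal M_k$ is generated by the irreducible sources $\theta_y(z,z')=\Phi(z,z')O(z',y)$ with at most $d_k=k+1$ states, where $O$ is an emission kernel.

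All arms belong to the hierarchy. The *level* $k_i$ of arm $i$ is the least $k$ with $P_i\in\mathcal M_k$, and the level of $\nu$ is $\max_ik_i$. Define
$$I_k(P,x)=\inf\{D(P\|Q):Q\in\mathcal M_k,\ \mu(Q)>x\},\qquad C_k(\nu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_k(P_i,\mu^*)},$$
with $\inf\emptyset=1/0=\infty$. A policy is *uniformly good* on a set of instances if $R_n\le n^{o(1)}$ on each of them. The benchmark is the following standard bound, proved in Appendix A.

**Proposition 1.** *Let $\nu\in\mathcal M_k^K$. Suppose a policy is uniformly good on the instances obtained by replacing one arm of $\nu$ with a law in $\mathcal M_k$ of mean above $\mu^*$. Then $\liminf_n\mathbb E[T_i(n)]/\log n\ge1/I_k(P_i,\mu^*)$ for every suboptimal arm $i$. Hence $\liminf_nR_n/\log n\ge C_k(\nu)$.*

The next result, proved in Appendix D, shows why one cannot simply use a generous model.

**Proposition 2.** *In the hidden Markov hierarchy, let $P\in\mathcal M_k$ and $\mu(P)<x<1$. Then $I_k(P,x)>0$ if and only if $P$ has level exactly $k$.*

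Thus, uniform goodness over a model with even one spare hidden state rules out logarithmic regret.

Let $\lambda\ge1$. A policy is *$\lambda$-frugal at level $k$* if, on every $\nu\in\mathcal M_k^K$,
$$\limsup_n\frac{T_i(n)}{\log n}\le\frac{\lambda}{I_k(P_i,\mu^*)}\quad\text{for all suboptimal } i,$$
either almost surely or with $T_i(n)$ replaced by its expectation. Such a policy explores at most $\lambda$ times as much as the model $\mathcal M_k$ requires.

*Remark 1.* A policy with $\limsup R_n/\log n\le C_0(\nu)$ on all i.i.d. instances, that is, a Lai–Robbins optimal policy, is $1$-frugal at level $0$. To see this, subtract the bounds of Proposition 1 for the other arms from (2).

We now define the price of adaptation. A level $k$ is *deceptive* for $\nu$ if $\mathcal M_k$ contains some arm of $\nu$ but no optimal arm. For such a level, let $x_k=\max\{\mu_i:k_i\le k\}$, so that $x_k<\mu^*$. Put
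$$\rho_k(Q,x)=\inf\Big\{\frac{D(P\|Q)}{I_k(P,x)}:P\in\mathcal M_k,\ I_k(P,x)>0\Big\},\tag{3}$$
$$\Gamma_k(\nu)=\sum_{i:k_i>k}\rho_k(P_i,x_k),\qquad\Gamma(\nu)=\min_{k\text{ deceptive}}\Gamma_k(\nu).\tag{4}$$
If no level is deceptive, $\Gamma(\nu)=\infty$.

*Remark 2.* A $1$-frugal policy abandons an arm that resembles $P$ after about $\log n/I_k(P,x)$ plays. An arm with law $Q$ resembles $P$ for that long with probability about $n^{-D(P\|Q)/I_k(P,x)}$. The instance appears to lie in $\mathcal M_k^K$ only if all arms of higher level are disguised together, which explains the sum in (4).

A law $Q\in\mathcal F_d$ is *positive* if $Q(uv)\ge c\,Q(u)Q(v)>0$ for some $c>0$ and all words $u,v$. An instance is *regular* if, for each deceptive level $k\ge1$, every arm of level above $k$ is Markov or positive. All instances of the Markov hierarchy are regular. So are all instances without a deceptive level, and all hidden Markov instances with nonzero parameters (see the proof of Proposition 7).

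## III. PL-KL-UCB Algorithm & Regret Bounds

### A. Pooled-Level KL-UCB Algorithm

For $w\in\mathcal X^s$, let $\hat P_w$ be the law of the periodic sequence $www\cdots$ with a uniformly random shift. Its mean is the sample mean of $w$. Put $m(s)=\lceil\sqrt{\log(s+1)}\rceil$.

A law $P$ is a *witness* for $w$ if both of the following hold:

- The $m(s)$-block distributions of $P$ and $\hat P_w$ are within $s^{-1/4}$ in total variation.
- Every word $u$ of length $m(s)$ with $P(u)>0$ occurs in $w$.

Let $\kappa(w)$ be the least $k$ for which $\mathcal M_k$ contains a witness, and let $\kappa(w)=\infty$ if there is none.

Fix $\lambda\ge1$, and set
$$f(t)=t^\lambda\log^4t,\qquad\beta_k(s)=2^kd_k(s+1)^{|\mathcal X|d_k^2},\qquad L_k(w)=\sup_{P\in\mathcal M_k}P(w).$$
The upper confidence bound at level $k$ is
$$u_k(w,t)=\sup\{\mu(Q):Q\in\mathcal M_k,\ L_k(w)\le\beta_k(s)f(t)\,Q(w)\},\tag{5}$$
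and $u_\infty=1$.

**Algorithm 1 (PL-KL-UCB).** Play each arm once. At each time $t>K$:

1. Let $w_i$ be the rewards seen from arm $i$, and let $s_i=T_i(t-1)$.
2. Compute the pooled level $\hat k=\max_i\kappa(w_i)$.
3. Play an arm maximizing
$$U_i(t)=\begin{cases}+\infty,&s_i<\sqrt{\log t},\\ u_{\hat k}(w_i,t),&\sqrt{\log t}\le s_i<\log^2t,\\ \mu(\hat P_{w_i})+(\log t)^{-1/4},&s_i\ge\log^2t.\end{cases}$$

An arm in the third case is called *saturated*.

### B. Regret Upper Bound

**Theorem 1.** *Run Algorithm 1 on an instance $\nu$ of level $k$, and write $\Gamma=\Gamma(\nu)$.*

*(a) Almost surely, $\limsup_nT_i(n)/\log n\le\lambda/I_k(P_i,\mu^*)$ for every suboptimal arm $i$. Hence the algorithm is $\lambda$-frugal at every level.*

*(b) If $\nu$ is regular and $\lambda\Gamma>1$, then $R_n=O(\log^2n)$ and*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\lambda\,C_k(\nu).$$

*(c) If $\nu$ is regular and $\lambda\Gamma\le1$, then $\Gamma>0$ and $R_n\le n^{1-\lambda\Gamma+o(1)}$.*

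The proof is in Appendix B and has three steps.

1. A saturated suboptimal arm is played only if a confidence bound fails, or if all arms above a deceptive level are disguised. The latter has probability at most $t^{-\lambda\Gamma+o(1)}$.
2. Consequently, some optimal arm is saturated at all but finitely many times.
3. Once an optimal arm is saturated and the pooled level is correct, a suboptimal arm is played only until its better alternatives are excluded by (5).

**Corollary 1.** *Take $\lambda=1$. If all arms have the same level $k$, then*
$$\lim_{n\to\infty}R_n/\log n=C_k(\nu).$$
*For every $k$, this holds with $C_k(\nu)<\infty$ for Lebesgue-almost every choice of the parameters of $K$ arms in $\mathcal M_k$.*

The proof is in Appendix D.

### C. Matching Lower Bound

**Theorem 2.** *Let $k$ be deceptive for $\nu$, and suppose $\lambda\Gamma_k(\nu)<1$. Every policy that is $\lambda$-frugal at level $k$ satisfies*
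$$R_n\ge n^{1-\lambda\Gamma_k(\nu)-o(1)}\quad\text{on }\nu.$$

The proof is in Appendix A. Together, the two theorems show that on every regular instance with $\lambda\Gamma<1$, Algorithm 1 has regret
$$R_n=n^{1-\lambda\Gamma+o(1)}.$$
No policy that is $\lambda$-frugal at all levels has a smaller exponent on even one such instance. Varying $\lambda$ gives the exact trade-off between a constant factor of extra exploration and the regret exponent.

## IV. Evaluation for Two-state Arms

The setting of [1] is $\mathcal X=\{0,1\}$, with the Markov hierarchy truncated at level $1$. An arm with transition probabilities $p_{01},p_{10}>0$ is *truly Markovian* if $p_{01}+p_{10}\ne1$. Let $\mathrm{kl}$ denote the binary divergence. For such an arm $Q$, (3) becomes
$$\rho_0(Q,x)=\inf_{0\le p<x}\frac{(1-p)\,\mathrm{kl}(p,p_{01})+p\,\mathrm{kl}(p,1-p_{10})}{\mathrm{kl}(p,x)}.\tag{6}$$

With $\lambda=1$, Algorithm 1 attains the Lai–Robbins constant when all arms are i.i.d. It attains $C_1(\nu)$ when all arms are truly Markovian, and its constant is at most $C_1(\nu)$ when an optimal arm is i.i.d. For two arms, the remaining case has a simple threshold, proved in Appendix D.

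**Theorem 3.** *Let the optimal arm be truly Markovian, and let the other arm be i.i.d. with mean $x\in(0,\mu^*)$.*

*(a) If $p_{01}>x$, then $\Gamma>1$.*

*(b) If $p_{01}<x$, then $\Gamma\le\log(1-p_{01})/\log(1-x)<1$. Every Lai–Robbins optimal policy then has regret at least $n^{1-\Gamma-o(1)}$.*

**Scenario 1:** Take $p_{01}=0.1$, $p_{10}=0.05$ and $x=1/2$. Then $\Gamma<0.153$, so every Lai–Robbins optimal policy has $R_n\ge n^{0.84}$ for large $n$. By continuity in (6), it suffices that the policy be optimal for Bernoulli means in $(0,1)$. It follows that parts (c) and (d) of [1, Theorem 1] cannot both hold, for any policy. Part (d) asserts Lai–Robbins optimality, and part (c) asserts logarithmic regret on this instance.

**Scenario 2:** Add to Scenario 1 several copies of a suboptimal, truly Markovian arm with nonzero transition probabilities. Each copy adds the same positive amount to $\Gamma$. With enough copies, the regret of Algorithm 1 becomes logarithmic. The extra arms help because they reveal that the i.i.d. model is wrong.

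## V. Discussions & Conclusions

Learning the order of the reward processes is asymptotically free on almost every instance of every order. The obstruction arises when a simple suboptimal arm competes with a more complex optimal arm, and (4) measures it exactly.

The results are asymptotic, and we do not claim that (5) can be computed efficiently for hidden Markov models. At $\lambda\Gamma=1$, we prove only $R_n\le n^{o(1)}$. For irregular hidden Markov instances, the proof gives Theorem 1(b) and (c) with a number $\bar\Gamma\in(0,\Gamma]$ in place of $\Gamma$. Whether $\Gamma$ itself is attainable there remains open.

## Appendix A: Lower Bounds on Regret

Throughout the appendices, $W_{i,s}$ denotes the first $s$ rewards of arm $i$. For a single stream we write $W_s$.

**Proposition 3.** *Suppose $\nu$ and $\nu'$ differ exactly on the arms in $J$, and $D_i=D(P_i'\|P_i)<\infty$ for $i\in J$. Put $S_n=\sum_{i\in J}D_iT_i(n)$. For every policy and all $c,\epsilon>0$,*
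$$\mathbb P_\nu(S_n\le c\log n)\ge n^{-c-\epsilon}\big(\mathbb P_{\nu'}(S_n\le c\log n)-o(1)\big).$$

*Proof.* Let $\Lambda_{i,s}=\log[P_i'(W_{i,s})/P_i(W_{i,s})]$. Apply Kingman's subadditive ergodic theorem to $\log\|\theta_{W_{i,s}}\|$ for each of the two sources, and use (1). This gives $\Lambda_{i,s}/s\to D_i$ almost surely under $\nu'$. Moreover, $D_i>0$ by Proposition 4(b) below. Hence
$$Z=\sum_{i\in J}\sup_{s\ge0}\Big[\Lambda_{i,s}-\Big(1+\frac{\epsilon}{2c}\Big)D_is\Big]$$
is almost surely finite under $\nu'$.

The log-likelihood ratio of the history at time $n$ is $\sum_{i\in J}\Lambda_{i,T_i(n)}$. It is at most $(c+\epsilon)\log n$ when $S_n\le c\log n$ and $Z\le\frac\epsilon2\log n$. The claim follows by changing measure on the histories with $S_n\le c\log n$ and likelihood ratio at most $n^{c+\epsilon}$. ∎

**Proof of Proposition 1:** Replace the suboptimal arm $i$ by some $Q\in\mathcal M_k$ with $\mu(Q)>\mu^*$ and $D=D(P_i\|Q)<\infty$. Fix $0<c<1$. On the modified instance, uniform goodness and (2) give $\mathbb P(DT_i(n)\le c\log n)\le n^{-1+o(1)}$. By Proposition 3 with $\epsilon<1-c$, the same event has probability $o(1)$ on the original instance. Let $c\uparrow1$ and optimize over $Q$. ∎

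**Proof of Theorem 2:** Let $J=\{i:k_i>k\}$ and fix $c>\lambda\Gamma_k(\nu)$. Choose $P_i'\in\mathcal M_k$ for $i\in J$ such that $I_k(P_i',x_k)>0$ and
$$\lambda\sum_{i\in J}\frac{D(P_i'\|P_i)}{I_k(P_i',x_k)}<c.$$
By Proposition 7(c), $\mu(P_i')<x_k$. Replacing the arms in $J$ therefore produces an instance $\nu'\in\mathcal M_k^K$ with optimal mean $x_k$, in which all arms of $J$ are suboptimal.

Frugality gives $\liminf_n\mathbb P_{\nu'}(S_n\le c\log n)>0$. In the expectation version, this is Markov's inequality. By Proposition 3, the event has probability at least $n^{-c-o(1)}$ under $\nu$.

Every optimal arm of $\nu$ belongs to $J$, and every $D_i$ is positive. On this event, optimal arms therefore receive only $O(\log n)$ plays. By (2), $R_n\ge n^{1-c-o(1)}-O(1)$. Let $c\downarrow\lambda\Gamma_k(\nu)$. ∎

## Appendix B: Proof of Theorem 1

We first state five auxiliary results, which are proved in Appendix C. For a set $V$ of laws, write $V_s=\{w\in\mathcal X^s:\hat P_w\in V\}$. Neighborhoods are open.

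**Proposition 4.** *For $Q\in\mathcal F_d$, there is $c>0$ such that, for all $1\le m\le s$, $u\in\mathcal X^m$ and $\epsilon>0$,*
$$Q\Big(|\hat P_{W_s}(u)-Q(u)|>\epsilon+\frac{m-1}s\Big)\le2e^{-cs\epsilon^2/m^2}.\tag{7}$$
*Consequently:*

*(a) For every neighborhood $V$ of $Q$, $Q(W_s\notin V_s)$ decays exponentially in $s$.*

*(b) $D(P\|Q)>0$ for every law $P\ne Q$.*

*(c) If $Q$ has level $k$, then $Q(\kappa(W_s)<k)$ decays exponentially, and $Q(\kappa(W_s)>k)=O(e^{-s^{1/3}})$.*

The next bound is uniform over sources with arbitrarily slow mixing.

**Proposition 5.** *Let $\mathcal A\subset\mathcal F_d$, let $P$ be any law, let $b<\inf_{Q\in\mathcal A}h(P,Q)$, and let $\delta>0$. There is a neighborhood $V$ of $P$ such that, for all large $s$:*

*(a) $Q(w)\le e^{-bs}$ for all $Q\in\mathcal A$ and $w\in V_s$;*

*(b) $h(P',Q)\ge b$ for all $Q\in\mathcal A$ and $P'\in V$;*

*(c) $|V_s|\le e^{s(h(P)+\delta)}$.*

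Combining (a) and (c), for each $a<\inf_{Q\in\mathcal A}D(P\|Q)$ there is a neighborhood $V$ of $P$ with
$$\sum_{w\in V_s}\sup_{Q\in\mathcal A}Q(w)\le e^{-as}\quad\text{for all large }s.\tag{8}$$

**Proposition 6.** *If $Q$ is positive, then $h(\cdot,Q)$ is finite and continuous, and*
$$\max_{w\in\mathcal X^s}\big|s^{-1}\log Q(w)+h(\hat P_w,Q)\big|\to0.$$

**Proposition 7.** *Both hierarchies have the following properties.*

*(a) Every ergodic law in the closure of $\mathcal M_k$ belongs to $\mathcal M_k$.*

*(b) For every law $P$, the infimum defining $I_k(P,x)$ may be restricted to positive $Q$.*

*(c) If $P\in\mathcal M_k$, $x<1$ and $\mu(P)\ge x$, then $I_k(P,x)=0$.*

*(d) $\sum_{w\in\mathcal X^s}L_k(w)\le2^{-k}\beta_k(s)$.*

Let $\mathcal M_k(Q)$ be the set of $P\in\mathcal M_k$ for which $P(u)>0$ implies $Q(u)>0$ for all words $u$. Let $\mathcal N_k(Q)$ be its closure. Define $\bar\rho_k(Q,x)$ as in (3), with $P$ ranging over $\mathcal N_k(Q)$.

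**Proposition 8.** *If $Q$ has level above $k$ and $x<1$, then $0<\bar\rho_k(Q,x)\le\rho_k(Q,x)$. The last inequality is an equality if $k=0$, or if $Q$ is Markov or positive.*

Define $\bar\Gamma$ by (4) with $\bar\rho$ in place of $\rho$. Then $\bar\Gamma>0$ always, and $\bar\Gamma=\Gamma$ on regular instances.

The central estimate bounds the probability of a disguise. Put $\epsilon_t=2(\log t)^{-1/4}$.

**Proposition 9.** *Let $Q$ have level above $k$, let $x<1$, and let $0<r<\bar\rho_k(Q,x)$. Let $E_t$ be the event that, for some $s\in[\sqrt{\log t},\log^2t)$,*
$$\kappa(W_s)\le k\quad\text{and}\quad u_k(W_s,t)\le x+\epsilon_t.$$
*Then $Q(E_t)=O(t^{-\lambda r}\log^2t)$.*

*Proof.* Fix $P\in\mathcal N_k(Q)$. By Propositions 7(a) and 4(b), $D(P\|Q)>0$. Hence $D(P\|Q)>rI_k(P,x)$, even when $I_k(P,x)=0$. Choose $a>I_k(P,x)$ and $\delta>0$ with $r(a+\delta)<D(P\|Q)$. By Proposition 7(b), some positive $Q'\in\mathcal M_k$ has $\mu(Q')>x$ and $D(P\|Q')<a$.

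There is a neighborhood $V$ of $P$ such that, for large $s$ and all $w\in V_s$,
$$L_k(w)\le e^{-s(h(P)-\delta)},\qquad Q'(w)\ge e^{-s(h(P)+a)},\qquad Q(W_s\in V_s)\le e^{-r(a+\delta)s}.$$
The first bound is Proposition 5(a) with $\mathcal A=\mathcal M_k$, the second follows from Proposition 6, and the third is (8).

For large $t$, we have $x+\epsilon_t<\mu(Q')$. If $w\in V_s$ and $u_k(w,t)\le x+\epsilon_t$, then $Q'$ violates the constraint in (5). Therefore
$$t^\lambda\le L_k(w)/Q'(w)\le e^{(a+\delta)s}.$$
For such $s$, the third bound is at most $t^{-\lambda r}$. Summing over $s$, the part of $E_t$ on which $W_s\in V_s$ has probability at most $t^{-\lambda r}\log^2t$.

Finitely many of these neighborhoods cover the compact set $\mathcal N_k(Q)$. It remains to show that their union contains $\hat P_w$ whenever $s=|w|$ is large, $Q(w)>0$ and $\kappa(w)\le k$.

Let $P'\in\mathcal M_k$ be a witness for $w$, and let $Q\in\mathcal F_d$. Associate with a word $v$ the supports of the row vectors $\pi\theta_v$ for the sources of $P'$ and $Q$. The pair of supports for $vy$ is determined by $y$ and the pair for $v$. A shortest word with $P'(v)>0=Q(v)$, if one exists, therefore has length below $2^{d_k+d}$. For large $s$, it extends to a word of length $m(s)$ with positive $P'$-probability. That word occurs in $w$, contradicting $Q(w)>0$.

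Thus $P'\in\mathcal M_k(Q)$. Since $m(s)\to\infty$ and $s^{-1/4}\to0$, the distance between $\hat P_w$ and $P'$ tends to zero uniformly, which proves the claim. ∎

### 1) Plays of Saturated Suboptimal Arms

Let $G_t$ be the event that, for every arm $i$ and every $s\ge\log^2t$,
$$|\mu(\hat P_{W_{i,s}})-\mu_i|<(\log t)^{-1/4}\quad\text{and}\quad\kappa(W_{i,s})\ge k_i.$$
By (7) with $m=1$ and Proposition 4(c), $\mathbb P(G_t^c)=O(e^{-c\log^{3/2}t})$ for some $c>0$.

Let $B_t$ be the event that a saturated suboptimal arm is played at time $t$. We claim that, for every $\gamma<\bar\Gamma$,
$$\mathbb P(B_t)=O\Big(\frac1{t\log^2t}+t^{-\lambda\gamma}\Big).\tag{9}$$

Suppose $t$ is large, $B_t\cap G_t$ occurs, and arm $j$ is played. All indices are then at most $\mu_j+\epsilon_t<\mu^*$. Thus every arm has at least $\sqrt{\log t}$ samples, no optimal arm is saturated, and $k_j\le\hat k<\infty$. There are two cases.

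*Case I: $\mathcal M_{\hat k}$ contains an optimal arm $o$.* Then $P_o$ violates the constraint in (5). By Proposition 7(d), for each level $l$ and each $s$,
$$\mathbb P\big(L_l(W_{o,s})>\beta_l(s)f(t)P_o(W_{o,s})\big)\le\sum_{w\in\mathcal X^s}\frac{L_l(w)}{\beta_l(s)f(t)}\le\frac{2^{-l}}{f(t)}.$$
Summing over $o$, $l$ and $s<\log^2t$ gives at most $2K/(t\log^2t)$.

*Case II: $\hat k=l$ for a deceptive level $l$.* Then $\mu_j\le x_l$. Every arm $i$ with $k_i>l$ has $\kappa(w_i)\le l$, so it is unsaturated on $G_t$. Its index is at most $x_l+\epsilon_t$. The event of Proposition 9 therefore occurs for each such arm, with level $l$ and threshold $x_l$.

These events are defined on separate reward streams, so they are independent. Choose their exponents $r$ to have sum greater than $\gamma$. The product of their probabilities is then $O(t^{-\lambda\gamma})$. There are finitely many deceptive levels, and (9) follows.

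Each arm is played at most $\log^2n+1$ times while unsaturated, up to time $n$. Hence
$$R_n\le O(\log^2n)+\sum_{K<t\le n}\mathbb P(B_t).$$
This proves part (c) and the $O(\log^2n)$ bound in part (b).

### 2) An Optimal Arm Becomes Saturated

Let $N_t$ be the event that no optimal arm is saturated at time $t$. On $N_t$, the event $B_\tau$ occurs for all but $K(\log^2t+1)$ of the times $\tau<t$.

Let $Z_q$ count the occurrences of $B_\tau$ for $\tau\in[2^{q-1},2^q)$. For large $q$ and $t\in[2^q,2^{q+1})$, the event $N_t$ implies $Z_q\ge2^{q-2}$. Therefore
$$\sum_t\mathbf 1\{N_t\}\le O(1)+\sum_q2^q\,\mathbf 1\{Z_q\ge2^{q-2}\}\le O(1)+4\sum_qZ_q.$$
Since $\bar\Gamma>0$, (9) and Markov's inequality show that $\mathbb P(Z_q\ge2^{q-2})$ decays geometrically. By the Borel–Cantelli lemma,
$$Y=\sum_{t>K}\mathbf 1\{N_t\cup G_t^c\}$$
is almost surely finite on every instance. If $\lambda\bar\Gamma>1$, then (9) is summable for a suitable $\gamma$, and $\mathbb E[Y]<\infty$.

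### 3) The Leading Constant

Let $k$ be the level of $\nu$. Fix a suboptimal arm $i$ with $I_k(P_i,\mu^*)>0$, since otherwise there is nothing to prove. Fix $0<a<I_k(P_i,\mu^*)$, and put $\mathcal A=\{Q\in\mathcal M_k:\mu(Q)>\mu^*\}$.

Let $\sigma$ be the least positive integer such that, for all $s\ge\sigma$,
$$\kappa(W_{j,s})=k_j\ \text{ for all }j,\qquad Q(W_{i,s})\le e^{-as}P_i(W_{i,s})\ \text{ for all }Q\in\mathcal A.\tag{10}$$
Apply (8) at $P_i$ with some $a'\in(a,I_k(P_i,\mu^*))$. The second condition in (10) fails at a large $s$ with probability at most
$$P_i(W_s\notin V_s)+e^{as}\sum_{w\in V_s}\sup_{Q\in\mathcal A}Q(w)\le P_i(W_s\notin V_s)+e^{-(a'-a)s}.$$
By Proposition 4(a) and (c), all moments of $\sigma$ are finite.

Choose $t_0$ so that $\mu_i+\epsilon_t<\mu^*$ for $t\ge t_0$. Suppose arm $i$ is played at a time $t\ge t_0$ that is not counted in $Y$. A saturated optimal arm has index above $\mu^*$, so $U_i(t)>\mu^*$ and arm $i$ is unsaturated. One of the following holds.

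- We have $s_i<\sqrt{\log t}$.
- We have $\sqrt{\log t}<\sigma$, in which case $s_i<\log^2t<\sigma^4$.
- Every arm has at least $\sqrt{\log t}\ge\sigma$ samples.

In the last case, $\hat k=k$ and some $Q\in\mathcal A$ satisfies the constraint in (5). By (10),
$$0<P_i(w_i)\le L_k(w_i)\le\beta_k(s_i)f(t)\,e^{-as_i}P_i(w_i).$$
Combining the three cases gives
$$T_i(n)\le t_0+K+Y+\sigma^4+\sqrt{\log n}+\frac{\log[\beta_k(\log^2n)f(n)]}{a}+1.$$
The fraction equals $(\lambda+o(1))(\log n)/a$. Letting $a\uparrow I_k(P_i,\mu^*)$ proves the bound in (a). Frugality at every level follows because $I_k$ is nonincreasing in $k$. Taking expectations and using (2) proves (b). ∎

## Appendix C: Proofs of the Auxiliary Propositions

**Proof of Proposition 4:** Let $H_0,H_1,\dots$ be the states of the source, and let $\mathcal G_l$ be generated by the states and rewards up to time $l$. Put
$$\xi_j=\mathbf 1\{X_j\cdots X_{j+m-1}=u\}-Q(u),\qquad S=\sum_{j=1}^s\xi_j.$$
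The vector $\varphi=\theta_u\mathbf 1-Q(u)\mathbf 1$ satisfies $\pi\varphi=0$ and $\|\varphi\|_\infty\le1$. By irreducibility, $\varphi=\psi-\Phi\psi$ with $\|\psi\|_\infty\le B$, where $B$ depends only on $\Phi$.

For $j>l$, we have $\mathbb E[\xi_j\mid\mathcal G_l]=(\Phi^{j-1-l}\varphi)(H_l)$, and these terms telescope. Hence $\mathbb E[S\mid\mathcal G_l]$ is within $m+2B$ of $\sum_{j\le\min(s,\,l-m+1)}\xi_j$. The Doob martingale of $S$ thus has at most $2s$ increments, each bounded by $2m+4B+1$. Also, $S/s$ is within $(m-1)/s$ of $\hat P_{W_s}(u)-Q(u)$. Azuma's inequality gives (7), and (a) follows.

For (b), choose $u$ with $2\epsilon=|P(u)-Q(u)|>0$, and let $F_s=\{|\hat P_{W_s}(u)-Q(u)|>\epsilon\}$. Since $\mathbb E_P[\hat P_{W_s}(u)]\to P(u)$, we have $\liminf P(F_s)\ge\epsilon$. By data processing, the divergence between the $s$-block distributions is at least
$$P(F_s)\log\frac1{Q(F_s)}-\log2,\tag{11}$$
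which grows at least linearly by (7).

For (c), the case $\kappa(W_s)<k$ requires $\hat P_{W_s}$ to be within $o(1)$ of $\mathcal M_{k-1}$. By Proposition 7(a), the closure of that set omits $Q$, so (a) applies.

Finally, let $m=m(s)$. Then $|\mathcal X|^m=s^{o(1)}$, and every nonzero $m$-block probability under $Q$ is at least $s^{-o(1)}$. For large $s$, the law $Q$ is therefore a witness whenever all $m$-block frequencies are accurate to within $s^{-1/4}|\mathcal X|^{-m}$. By (7), this fails with probability at most $\exp(-s^{1/2-o(1)})$. ∎

**Proof of Proposition 5:** Splitting $\mathcal A$ into finitely many parts, we may assume that its laws are generated by irreducible sources with a common number of states. Let $\Theta$ be the closure of this set of sources. It is compact and may contain reducible sources.

If $\theta^n\to\theta$, then for every $\epsilon>0$ we eventually have $\theta^n\ge e^{-\epsilon}\theta$ entrywise. This gives $h(P,\theta^n)\le h(P,\theta)+\epsilon$. Hence
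$$h(P,\theta)\ge\inf_{Q\in\mathcal A}h(P,Q)>b\quad\text{for every }\theta\in\Theta.$$

Fix $\theta\in\Theta$. By monotone convergence, there are $m$, $\eta>0$ and $b'>b$ such that
$$g(u)=-\log\min\{1,\|\theta_u\|+\eta\},\qquad u\in\mathcal X^m,$$
satisfies $\mathbb E_P[g]>mb'$. For all $\theta'$ near $\theta$, we have $\|\theta'_u\|\le e^{-g(u)}$ for every $u$.

Cut $w\in\mathcal X^s$ into disjoint $m$-blocks at each of the $m$ offsets, use submultiplicativity, and average over the offsets. This gives
$$-\log\|\theta'_w\|\ge\frac1m\sum_{j=1}^{s-m+1}g(w_j\cdots w_{j+m-1})\ge\frac sm\,\mathbb E_{\hat P_w}[g]-\max g.$$
Also, $h(P',\theta')\ge\mathbb E_{P'}[g]/m$. Thus (a) and (b) hold for the sources near $\theta$, with $V=\{P':\mathbb E_{P'}[g]>mb'\}$. Take a finite cover of $\Theta$ and intersect the corresponding sets $V$.

For (c), choose $m$ and a strictly positive distribution $q$ on $\mathcal X^m$ with $\mathbb E_P[-\log q]<m(h(P)+\delta/2)$. Shrink $V$ so that this inequality holds throughout $V$. For each $w\in V_s$, the disjoint blocks at some offset have product $q$-probability at least $e^{-s(h(P)+\delta/2)}$. Hence $|V_s|\le m|\mathcal X|^{2m}e^{s(h(P)+\delta/2)}$. ∎

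**Proof of Proposition 6:** By (1), $Q(uv)\le Q(u)\|\theta_v\|\le Q(u)Q(v)/\pi_{\min}$. Together with positivity, this gives $|\log Q(uv)-\log Q(u)-\log Q(v)|\le C$ for some constant $C$.

Let $g_m(P)=m^{-1}\mathbb E_P[-\log Q(X_1\cdots X_m)]$, which is continuous in $P$. Cutting into blocks as above yields, uniformly in $P$ and $w$,
$$|h(P,Q)-g_m(P)|\le\frac Cm,\qquad\Big|\frac{\log Q(w)}s+g_m(\hat P_w)\Big|\le\frac Cm+O_m\Big(\frac1s\Big).$$
Let $s\to\infty$ and then $m\to\infty$. ∎

**Proof of Proposition 7:** (a) The Markov property of memory $k$ is the closed condition $P(vuy)P(u)=P(vu)P(uy)$ for $|u|=k$. In the hidden Markov case, pass to a subsequence on which the number of states is constant and $(\Phi,O,\pi)$ converges. The limit law is a mixture of the laws generated by the closed classes of the limit chain. If it is ergodic, it equals one of them.

(b) Models with nonzero parameters are positive. For a hidden Markov model, the next-state distribution given any past is at least $(\min\Phi)\pi$, so $c=\min\Phi$ works. For memory $k$, one can take $c$ to be the $k$-th power of the smallest transition probability.

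Represent $Q\in\mathcal M_k$ by parameters with a unique stationary vector. In the Markov case, this is achieved by giving contexts of probability zero a uniform next reward. Mix every transition and emission distribution with the uniform one, using weight $\eta$. The resulting law $Q_\eta\in\mathcal M_k$ is positive, and $\mu(Q_\eta)\to\mu(Q)$ as $\eta\to0$. Moreover, $Q_\eta(w)\ge c_\eta(1-\eta)^{2|w|}Q(w)$ for some $c_\eta>0$. Hence $D(P\|Q_\eta)\le D(P\|Q)-2\log(1-\eta)$.

(c) Only the case $\mu(P)=x$ needs proof. In the hidden Markov case, replace each emission by $1$ with probability $\eta$. The mean increases, and the divergence is at most $-\log(1-\eta)$.

In the Markov case, mix $P$, the all-ones law and the uniform i.i.d. law with weights $1-\eta-\eta^2$, $\eta$ and $\eta^2$. Take the memory-$k$ chain with the same $(k+1)$-block distribution as this mixture. It is positive, and its mean is $x+\eta(1-x)+O(\eta^2)$. Its kernel converges to that of $P$ on every context of positive $P$-probability, so the divergence tends to zero.

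(d) Pad all sources to $d_k$ states. Then
$$Q(w)\le\sum_{z_0,\dots,z_s}\prod_{j=1}^s\theta_{w_j}(z_{j-1},z_j).$$
Group the pairs (word, path) by $z_0$ and by the number of occurrences of each triple $(z_{j-1},w_j,z_j)$. There are at most $d_k(s+1)^{|\mathcal X|d_k^2}$ groups. Within a group, all products are the same function of $\theta$, and they sum to at most $1$ for each $\theta$. Their suprema over $\theta$ therefore also sum to at most $1$. ∎

**Proof of Proposition 8:** Comparison with one i.i.d. law of full support and mean above $x$ shows that $I_k(\cdot,x)$ is bounded. The function $D(\cdot\|Q)$ is lower semicontinuous. By Propositions 7(a) and 4(b), it is strictly positive on the compact set $\mathcal N_k(Q)$. Hence $\bar\rho_k>0$. Since $D(P\|Q)=\infty$ for $P\in\mathcal M_k\setminus\mathcal M_k(Q)$, we also have $\bar\rho_k\le\rho_k$. Equality holds for $k=0$ because $\mathcal M_0$ is closed.

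If $Q$ is positive or Markov, then $h(\cdot,Q)$ is finite and continuous on $\mathcal N_k(Q)$. The positive case is Proposition 6. If $Q$ has memory $l$, then on that set
$$h(P,Q)=-\sum_{|u|=l,\ Q(uy)>0}P(uy)\log Q(y\mid u).$$

Given $P\in\mathcal N_k(Q)$ with $I_k(P,x)>0$, choose $P^n\in\mathcal M_k(Q)$ converging to $P$. Since $h(P^n)=h(P^n,P^n)$, Proposition 5(b) with $\mathcal A=\mathcal M_k$ gives $\liminf h(P^n)\ge h(P)$. With upper semicontinuity, $h(P^n)\to h(P)$, and so $D(P^n\|Q)\to D(P\|Q)$. A second application of Proposition 5(b) gives $\liminf I_k(P^n,x)\ge I_k(P,x)$. Thus $\rho_k\le D(P\|Q)/I_k(P,x)$, as required. ∎

## Appendix D: Remaining Proofs

**Proof of Proposition 2:** Suppose $P\in\mathcal M_{k-1}$. Add a state that always pays $1$. Enter it from each old state with probability $\eta$, and leave it with probability $\eta^2$. The new state has stationary mass $1/(1+\eta)$, so the mean exceeds $x$ for small $\eta$. The divergence is at most $-\log(1-\eta)$. Hence $I_k(P,x)=0$.

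Now suppose that $P$ has level $k$ and $I_k(P,x)=0$. Take alternatives with divergence tending to zero, and pass to a limit $\theta$ of their sources. The map $\theta\mapsto h(P,\theta)$ is a supremum of continuous maps into $[0,\infty]$, so $h(P,\theta)\le h(P)$.

No closed class of $\theta$ generates $P$. Indeed, if $\theta$ is irreducible, its mean is at least $x$. Otherwise, each closed class has at most $k$ states. Choose a neighborhood $V$ of $P$ whose closure avoids the laws of the closed classes.

Start $\theta$ from a uniformly chosen state, and let $q_s$ be the distribution of its first $s$ rewards. For any fixed $\delta>0$, the chain enters a closed class by time $\delta s$, except with exponentially small probability. These first rewards change each fixed block frequency by $O(\delta)+o(1)$. Taking $\delta$ small and applying (1) and Proposition 4(a) within each class gives $q_s(V_s)=O(e^{-cs})$ for some $c>0$.

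On the other hand, $P(W_s\in V_s)\to1$ and $q_s(w)\ge\|\theta_w\|/(k+1)$. The bound (11), applied to $q_s$ and $V_s$, gives $h(P,\theta)\ge h(P)+c$. This is a contradiction. ∎

**Proof of Corollary 1:** If all arms have level $k$, no level is deceptive. This remains true when one arm is replaced by a law in $\mathcal M_k$ with mean above $\mu^*$. Theorem 1(b) therefore gives both the upper bound and the hypothesis of Proposition 1, which gives the lower bound.

In the Markov hierarchy, almost every kernel is strictly positive and has level exactly $k$. For a law $P$ with such a positive kernel, $D(P\|Q^n)\to0$ with $Q^n\in\mathcal M_k$ forces convergence of the kernels, and hence of the means. Thus $C_k(\nu)<\infty$.

In the hidden Markov hierarchy, consider the determinant of the matrix $[P(1\,0^{a}\,0^{k-b}\,1)]_{0\le a,b\le k}$. It vanishes on $\mathcal M_{k-1}$, because the rank of $[\pi\theta_u\theta_v\mathbf 1]_{u,v}$ is at most the number of states. It is a rational function of the parameters, continuous wherever $\Phi$ is irreducible. It is nonzero for the cycle with output $10^k10^k\cdots$, whose matrix is diagonal. Hence almost every parameter has level $k$, and Proposition 2 gives $C_k(\nu)<\infty$. ∎

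**Proof of Theorem 3:** Here $\Gamma$ is given by (6). For (b), take $p=0$ and apply Theorem 2 with Remark 1.

For (a), we show that the numerator in (6) is at least $\mathrm{kl}(p,y)$ for some fixed $y\in(x,1)$. If $p_{01}+p_{10}<1$, then $1-p_{10}>p_{01}>x$, and $y=p_{01}$ works.

Otherwise, write $\mu=\mu^*$, $p_{01}=z\mu$ and $p_{10}=z(1-\mu)$ with $z>1$. The numerator is convex in $z$. At $z=1$ it equals $\mathrm{kl}(p,\mu)$ and has derivative $(\mu-p)^2/(\mu(1-\mu))\ge0$. Hence $y=\mu$ works.

For $p<x<y$, we have $\mathrm{kl}(p,y)\ge\mathrm{kl}(p,x)+\mathrm{kl}(x,y)$ and $\mathrm{kl}(p,x)\le-\log(1-x)$. Therefore
$$\Gamma\ge1+\frac{\mathrm{kl}(x,y)}{-\log(1-x)}>1.\qquad∎$$
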